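# Polyhedral Approximation of Many Ellipsoidal Constraints: The Price of One Bit of Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

The robust counterpart of a linear program with $m$ rows under $k$-dimensional ellipsoidal uncertainty is usually linearized row by row, at a cost of $\mathcal O(mk)$ inequalities per bit of accuracy. We ask whether every row has to pay for its own bits, considering a fixed bounded instance as the error $\epsilon$ tends to zero. In the worst case it does: we give instances with five variables and $k=2$ for which every linearization needs $\Omega(m\log\frac1\epsilon)$ inequalities. However, for every instance with $n$ variables and almost every right-hand side, $kn^2$ inequalities per bit suffice, however large $m$ is. For $k=2$, the worst price per bit under generic right-hand sides is of order $\min\{m,n^2\}$, up to a factor $\log n$. The lower bounds rest on an $L^2$ estimate which limits the number of scales at which a single inequality of an extended formulation can be useful.

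**Keywords:** Robust Optimization – Extended Formulations – Second-Order Cone – Nonnegative Rank – Lower Bounds

**Mathematics Subject Classification:** 90C17 – 90C05 – 52A27 – 15A23

## 1 Introduction

A linear constraint whose coefficients vary in a $k$-dimensional ellipsoid has a second-order cone constraint as its robust counterpart. Bärmann et al. [2016] replace each such cone by a polyhedral inner approximation with $\mathcal O(k\log\frac1\epsilon)$ inequalities, and they show that this order is optimal for one cone. Their test problems, however, contain many cones. Some of their knapsack instances have 10,000 uncertain rows and only 10 variables, and they identify the size of the resulting linear systems as an obstacle to the method.

Optimality for one cone does not settle the size needed for the whole robust counterpart. All rows are functions of the same few variables, and typically few of them bind at the same point. In this paper, we determine to what extent the rows can share the inequalities that provide high accuracy.

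### Related work

The approximation of a single cone is due to Ben-Tal and Nemirovski [2001]. It was refined by Glineur [2000] and made rational by Kocuk [2021]. The matching lower bound of Ben-Tal and Nemirovski counts faces. For a convex body in $\mathbb R^n$, such a count certifies at most $\mathcal O(n)$ inequalities per bit, regardless of the number of constraints. We are not aware of an earlier lower bound on the price per bit that grows with $m$ in fixed dimension.

We use the correspondence between extended formulations and nonnegative factorizations of Yannakakis [1991], in the form for nested sets used by Braun et al. [2015]. The folding identity in Section 2.2 is known. Versions of it underlie the factorizations of Fiorini et al. [2012] and Hrubeš [2012] and the approximation of the square function by Yarotsky [2017].

Sharing has precedents in exact formulations. Shitov [2014] and Kwan et al. [2022] reuse nonnegative vectors on distant parts of a polytope and absorb the interference in large slacks. Our construction contains a step of this kind. Liu [2026] obtains unbounded savings for Cartesian products of polytopes. In circuit complexity, the analogous phenomenon is the mass production of Uhlig [1974]. To assign shared inequalities to rows, we use a labelled version of the superimposed codes of Kautz and Singleton [1964].

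Our hard instances are built from polynomials with prescribed double zeros, as in the work of Fawzi [2019] and Averkov [2019] on the impossibility of exact representations by small cones.

### Contribution

We study the *price per bit*, the asymptotic ratio of the smallest size of a linearization to $\log\frac1\epsilon$, for instances over a bounded domain.

1. There are instances with five variables and $m$ two-dimensional ellipsoids whose price is $\Theta(m)$ (Theorem 4.4). Row-by-row linearization is thus optimal up to a constant factor, already in fixed dimension.
2. If at most $K$ rows bind at any feasible point, the price is at most $k\min\{m,K^2\}$. For almost every right-hand side, one can take $K=n$ (Corollary 3.4). The additive term in this bound is exponential in $m$. A variant with an additional factor $\log m$ in the price has a nearly linear additive term under random perturbation (Corollary 3.5).
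3. For $k=2$, the price can be $\Omega(\min\{m,n^2\}/\log n)$ on a whole cube of right-hand sides (Theorem 4.5). Hence the quadratic dependence in item 2 is necessary up to the logarithm.

Section 2 fixes the setting. Section 3 develops the shared formulation, and Section 4 proves the lower bounds. Throughout, $\log$ denotes the binary logarithm, $[m]=\{1,\dots,m\}$, and $c,C$ are positive absolute constants which may change from line to line.

## 2 Linearizations of the Robust Counterpart

### 2.1 The Price per Bit

Let $X\subset\mathbb R^n$ be a polytope given by $m_0$ inequalities, which represent the certain constraints. There are $m\ge2$ uncertain rows $a_i^Tx\le b_i$, where $a_i$ ranges over $\{\hat a_i+B_iy\mid \|y\|\le1\}$ and $B_i\in\mathbb R^{n\times k}$. For $0\le\epsilon<1$, let
$$F_\epsilon=\{x\in X\mid \hat a_i^Tx+(1+\epsilon)\|B_i^Tx\|\le b_i\quad(\forall i\in[m])\}.$$
The robust feasible set is $F=F_0$. The *slack* of row $i$ is $\sigma_i(x)=b_i-\hat a_i^Tx-\|B_i^Tx\|$, and the row *binds* at $x$ if $\sigma_i(x)=0$.

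**Definition 2.1.** *An $\epsilon$-linearization is a linear extended formulation of a polyhedron $P$ with $F_\epsilon\subseteq P\subseteq F$. Let $s(\epsilon)$ be the least number of inequalities in an $\epsilon$-linearization. The lower and upper prices per bit are*
$$\underline\lambda=\liminf_{\epsilon\to0}\frac{s(\epsilon)}{\log(1/\epsilon)},\qquad \overline\lambda=\limsup_{\epsilon\to0}\frac{s(\epsilon)}{\log(1/\epsilon)}.$$

This is the guarantee provided by Bärmann et al. [2016]: every solution is robust feasible, and no security buffer is overestimated by more than a factor $1+\epsilon$. Their construction gives $\overline\lambda=\mathcal O(mk)$. Integrality conditions on $x$ can be added afterwards, but our lower bounds concern the continuous set.

We say that a function $M(x;i,y)$ has *$s$ terms* if $M=\sum_{t=1}^s\alpha_t(x)\beta_t(i,y)$ with nonnegative $\alpha_t$ and $\beta_t$.

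**Lemma 2.2** (cf. Yannakakis [1991])**.** *If $M(x;i,y)=b_i-\hat a_i^Tx-y^TB_i^Tx$ has $s$ terms on the domain $x\in F_\epsilon$, $i\in[m]$, $\|y\|=1$, then $s(\epsilon)\le m_0+s$.*

*Proof.* Impose $x\in X$, $w\in\mathbb R^s_+$, and $M(x;i,y)=\sum_tw_t\beta_t(i,y)$ for all $(i,y)$. These equations are affine in $(x,w)$, so finitely many of them suffice. They imply $x\in F$, and each $x\in F_\epsilon$ satisfies them with $w_t=\alpha_t(x)$. □

### 2.2 Folding

Let $T(u)=2|u|-1$, which maps $[-1,1]$ to itself, and let $u^\pm=\max\{\pm u,0\}$. For $u,v\in[-1,1]$ and $\ell\ge1$, put
$$D_\ell(u,v)=(u-v)^2-4^{-\ell}(T^\ell u-T^\ell v)^2.$$
Direct calculation gives $D_1(u,v)=4(u^+v^-+u^-v^+)$ and
$$D_{h+\ell}(u,v)=D_h(u,v)+4^{-h}D_\ell(T^hu,T^hv).\tag{1}$$
Hence $D_\ell$ is a sum of $2\ell$ products of a nonnegative function of $u$ and a nonnegative function of $v$. By (1), the same block $D_\ell$ can supply any $\ell$ consecutive folds. Different rows can therefore use one block for different ranges of bits.

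## 3 Sharing Inequalities Between Rows

### 3.1 Schedules

**Definition 3.1.** *A $K$-schedule with $N$ blocks and $G$ labels is an array $(e_{ti})\in\{*,0,\dots,G-1\}^{N\times m}$ with the following property. For all $S\subseteq[m]$ with $|S|\le K$, all $i\in S$ and all $g\in\{0,\dots,G-1\}$, there is a block $t$ with $e_{ti}=g$ and $e_{tj}=*$ for all $j\in S\setminus\{i\}$.*

The entry $e_{ti}=g$ means that block $t$ can supply the $g$-th range of bits to row $i$. The entry $*$ means that the two are not connected.

**Lemma 3.2.** *For $1\le K\le m$, there are $K$-schedules with*

*(a) $N=m$ and $G=1$;*

*(b) $N=\lfloor eK^2\ln m\rfloor+1$ and $G=1$;*

*(c) $N=K^m$ and $G=K^{m-2}$.*

*Proof.* For (a), give each row its own block.

Part (b) is the usual random superimposed code. Let each entry independently be $0$ with probability $1/K$ and $*$ otherwise. A given block works for a given pair $(S,i)$ with probability at least $1/(eK)$. There are at most $m^K$ pairs with $|S|=K$, and $m^Ke^{-N/(eK)}<1$.

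For (c), index the blocks by $t\in\mathbb Z_K^m$, and put $e_{ti}=*$ if $t_i\ne0$. For fixed $i$, the words with $t_i=0$ fall into $K^{m-2}$ orbits of size $K$ under adding a common constant to all coordinates other than $i$. Number these orbits from $0$, and let $e_{ti}$ be the number of the orbit of $t$. Within an orbit, each coordinate $j\ne i$ vanishes for exactly one word. The rows in $S\setminus\{i\}$ thus exclude at most $K-1$ of the $K$ words. □

For $K=2$, the pairing in (c) resembles the two-server retrieval scheme of Chor et al. [1998].

### 3.2 The Shared Formulation

Scaling a row does not change $F_\epsilon$. In this section, we therefore assume $\|B_i^Tx\|\le1$ on $X$.

**Theorem 3.3.** *Let $0<\delta\le1$, and suppose that at every $x\in F$ at most $K$ rows have slack less than $\delta$. Given a $K$-schedule with $N$ blocks and $G$ labels, we have, for $0<\epsilon<1$,*
$$s(\epsilon)\le m_0+2km\Big\lceil\log_4\frac{6kK}{\delta}\Big\rceil+9kmG+2kN+k\,\frac NG\log\frac1\epsilon.$$

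*Proof.* Put $\ell_0=\lceil\log_4(6kK/\delta)\rceil$, $\ell=\lceil G^{-1}\log_4(1/\epsilon)\rceil$ and $\ell_g=\ell_0+g\ell$. For $x\in F_\epsilon$, write $B_i^Tx=\rho_iu_i$ with $\|u_i\|=1$ and $0\le\rho_i\le1$. Then $\sigma_i\ge\epsilon\rho_i$, and the function in Lemma 2.2 is
$$M=\sigma_i+\frac{\rho_i}2\sum_{h=1}^k(u_{ih}-y_h)^2.$$
We split $M$ into a private part, a shared part and a remainder.

The private part is $M_1=\frac{\rho_i}2\sum_hD_{\ell_0}(u_{ih},y_h)$. It has $2k\ell_0$ terms for each row, and thus $2km\ell_0$ terms in total.

For the shared part, let $S=\{j\mid\sigma_j(x)<\delta\}$. For each $j\in S$ and each label $g$, choose a block $t$ as in Definition 3.1. Distinct pairs $(j,g)$ receive distinct blocks. For this block, set
$$\omega_t=\frac{\rho_j}2\,4^{-\ell_g},\qquad \xi_{th}=T^{\ell_g}u_{jh}.$$
For all other blocks, set $\omega_t=\xi_{th}=0$. These quantities depend only on $x$. Hence
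$$M_2=\sum_{t:\,e_{ti}\ne*}\omega_t\sum_hD_\ell\big(\xi_{th},\,T^{\ell_{e_{ti}}}y_h\big)$$
has $2kN\ell$ terms in total.

The remainder is $M-M_1-M_2=\sigma_i+E$. For fixed $x$ and $i$, the function $E$ is a linear combination of the constant $1$ and the $2k(G+1)$ functions
$$T^{\ell_g}y_h,\qquad (T^{\ell_g}y_h)^2\qquad(0\le g\le G,\ h\in[k]).\tag{2}$$
We claim that the absolute values of its coefficients sum to at most $\sigma_i$. Note that a square $(u-v)^2$ contributes at most $4$ to such a sum, and a block $D_\ell$ at most $5$.

If $i\in S$, the only blocks with $\omega_t\ne0$ and $e_{ti}\ne*$ are those chosen for $i$. By (1),
$$E=\frac{\rho_i}2\,4^{-\ell_G}\sum_h(T^{\ell_G}u_{ih}-T^{\ell_G}y_h)^2.$$
The coefficient sum is at most $2k\rho_i4^{-\ell_G}\le\epsilon\rho_i\le\sigma_i$.

If $i\notin S$, we use
$$E=\frac{\rho_i}2\,4^{-\ell_0}\sum_h(T^{\ell_0}u_{ih}-T^{\ell_0}y_h)^2-M_2$$
and $\sum_t\omega_t\le\frac23K4^{-\ell_0}$. The coefficient sum is at most $(2+\frac{10}3K)k4^{-\ell_0}\le\delta\le\sigma_i$.

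By the claim, $\sigma_i+E$ is a nonnegative combination of $1$ and the nonnegative functions $1\pm\chi$, where $\chi$ runs through (2). This takes $4k(G+1)+1\le9kG$ terms per row. Adding the three counts and applying Lemma 2.2 completes the proof. □

### 3.3 Generic Right-Hand Sides

**Corollary 3.4.** *If at most $K\ge1$ rows bind at every point of $F$, then $\overline\lambda\le k\min\{m,K^2\}$. For any $X$, $\hat a_i$ and $B_i$, and for Lebesgue-almost every $b\in\mathbb R^m$, we have $\overline\lambda\le k\min\{m,n^2\}$.*

*Proof.* We may assume $K\le m$. If $K<m$, the $(K+1)$-st smallest slack is continuous and positive on the compact set $F$, so a suitable $\delta$ exists. If $K=m$, take $\delta=1$. Now apply Theorem 3.3 with schedules (a) and (c).

If $n+1$ given rows bind at a common point, their right-hand sides lie in the image of a Lipschitz map $\mathbb R^n\to\mathbb R^{n+1}$. This image is a null set. □

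Schedule (b) gives a bound without an exponential additive term.

**Corollary 3.5.** *Let $X\subseteq[-1,1]^n$, and let the rows be scaled so that, in addition, $\hat a_i^Tx+\|B_i^Tx\|$ is $1$-Lipschitz in the maximum norm. Draw the $b_i$ independently and uniformly from intervals of length $\zeta\le1$. With probability at least $1-2^{-n}$, we have, for all $0<\epsilon\le\frac12$,*
$$s(\epsilon)\le m_0+\mathcal O\Big(km\log\frac{km}\zeta+kn^2\log m\,\log\frac1\epsilon\Big).$$

*Proof.* Let $\delta=\zeta^2/(64m^2)$, and take a $\delta$-net of the cube with at most $(2/\delta)^n$ points. If $2n$ rows have slack in $[0,\delta)$ at some point, they have slack in $[-2\delta,2\delta]$ at a point of the net. The probability of this event is at most
$$m^{2n}(2/\delta)^n(4\delta/\zeta)^{2n}=2^{-n}.$$
Outside this event, apply Theorem 3.3 with $K=\min\{m,2n\}$ and schedule (b). □

## 4 Lower Bounds

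### 4.1 Instances

Both lower bounds use the same family. Let $\theta_i=i/m$. The variable $x=(p,q)$ consists of the coefficients of a polynomial $p$ of degree at most $d$ and a polynomial $q$ of degree at most $2d$, so that $n=3d+2$. We take $X=[-R,R]^n$, $b\in[1,2]^m$, and the rows
$$-q(\theta_i)+\big\|\big(p(\theta_i),q(\theta_i)\big)\big\|\le b_i\qquad(\forall i\in[m]).\tag{3}$$
Thus $k=2$. Row $i$ is equivalent to $p(\theta_i)^2\le b_i^2+2b_iq(\theta_i)$, and it binds exactly when equality holds. We say that $x\in F$ *realizes* $(i,z)$ if row $i$ binds at $x$ and $p(\theta_i)=z$.

**Lemma 4.1.** *For each instance (3), there are $\Gamma,\Lambda\ge1$ with the following property. Let $0<\epsilon<1$ and $\eta=\sqrt{8\Gamma\epsilon}$. Then there are $s\le s(\epsilon)+1$ pairs of semialgebraic functions $\alpha_t:F\to[0,1]$ and $\beta_t:[m]\times[-1,2]\to[0,\Lambda]$ such that, whenever $x$ realizes $(i,z)$,*
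$$(z-v)^2\le\sum_{t=1}^s\alpha_t(x)\beta_t(i,v)\le(z-v)^2+\eta^2.\tag{4}$$

*Proof.* The function
$$L_{i,v}(x)=\big(b_i^2+2b_iq(\theta_i)-p(\theta_i)^2\big)+\big(p(\theta_i)-v\big)^2$$
is affine in $x$ and nonnegative on $F$. Take a smallest $\epsilon$-linearization, which is nonempty since $0\in F_\epsilon$. By Farkas' lemma, $L_{i,v}$ agrees on it with a nonnegative combination of $1$ and the slacks of its inequalities.

Let $\Gamma\ge1$ bound all $\|B_i^Tx\|$ on $X$. For $x\in F$, the point $x'=x/(1+\Gamma\epsilon)$ lies in $F_\epsilon$. Evaluating at a lift of $x'$, we see that
$$(1+\Gamma\epsilon)L_{i,v}(x')=L_{i,v}(x)+\Gamma\epsilon(b_i^2+v^2)$$
has $s(\epsilon)+1$ terms. This gives (4). By semialgebraic choice, the lifts and the multipliers can be taken semialgebraic.

Let $\Lambda\ge1$ bound the last display uniformly in $x,i,v,\epsilon$. Delete the terms that vanish identically, and scale the others so that $\sup\alpha_t=1$. Then $\beta_t\le\Lambda$. □

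Semialgebraicity only serves to make the sets and suprema below measurable. From now on, $\epsilon$ is sufficiently small, depending on the instance. Since $s=\mathcal O(m\log\frac1\epsilon)$ for small $\epsilon$, we have $s\eta^{1/2}\to0$.

We test (4) on the set
$$\Delta=\{(z,v)\in[0,1]^2\mid |z-v|\ge\eta^{1/4}\}\qquad\text{with the measure}\qquad d\nu=\frac{dz\,dv}{|z-v|}.$$
This measure gives roughly equal mass to each dyadic range of distances. Its total mass is
$$\nu(\Delta)=2\int_{\eta^{1/4}}^1\frac{1-u}u\,du=\Big(\frac14+o(1)\Big)\ln\frac1\epsilon.\tag{5}$$

### 4.2 One Term Serves Few Scales

The next estimate is the main tool. Its constant does not depend on the number of scales in $\Delta$.

**Lemma 4.2.** *Let $f,\beta:[0,1]\to\mathbb R_+$ be semialgebraic with $f(z)\beta(v)\le(z-v)^2+\eta^{1/2}$ for all $z,v$. On $\Delta$, put $w(z,v)=f(z)\beta(v)/(z-v)^2$, so that $w\le2$. Then, for $0<\tau\le2$ and nonnegative $h_1,h_2\in L^2[0,1]$,*
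$$\iint_\Delta\min\{w,\tau\}\,h_1(z)h_2(v)\,d\nu\le C\tau\log\frac4\tau\;\|h_1\|_2\|h_2\|_2.$$

*Proof.* Fix $0<\gamma\le2$, and let $W=\{(z,v)\in\Delta\mid w\ge\gamma\}$. Let $r_1(z)$ be the supremum of $|z-v'|$ over $(z,v')\in W$, and let $r_2(v)$ be the supremum of $|z'-v|$ over $(z',v)\in W$.

Consider pairs $(z,v),(z,v'),(z',v)\in W$ with distances $d_0,d_1,d_2$, respectively, where $d_1,d_2\ge d_0$. Since $|z'-v'|\le3\max\{d_1,d_2\}$ and $\eta^{1/2}\le d_0^2$, exchanging the factors gives
$$\gamma^2d_1^2d_2^2\le f(z)\beta(v')\cdot f(z')\beta(v)=f(z)\beta(v)\cdot f(z')\beta(v')\le2d_0^2\cdot10\max\{d_1,d_2\}^2.$$
Thus $d_0\ge\frac\gamma5\min\{d_1,d_2\}$. Passing to suprema, every $(z,v)\in W$ satisfies
$$\tfrac\gamma5r_1(z)\le|z-v|\le r_1(z)\qquad\text{or}\qquad\tfrac\gamma5r_2(v)\le|z-v|\le r_2(v).$$

Let $h^*$ denote the Hardy–Littlewood maximal function of $h$, which satisfies $\|h^*\|_2\le C\|h\|_2$. For fixed $z$, the first range is covered by $\lceil\log(5/\gamma)\rceil$ sets of the form $\{v\mid r/2\le|z-v|\le r\}$. On each of them, the integral of $h_2(v)/|z-v|$ is at most $4h_2^*(z)$. The second range is symmetric. Therefore
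$$\iint_Wh_1h_2\,d\nu\le C\log\frac4\gamma\int(h_1h_2^*+h_2h_1^*)\le C\log\frac4\gamma\;\|h_1\|_2\|h_2\|_2.$$
Integrating over $\gamma\in(0,\tau)$ proves the lemma. □

### 4.3 Five Variables Can Force Every Row to Pay

Take $d=1$, $R=1$ and $b=(1,\dots,1)$. We identify $p(\theta)=p_0+p_1\theta$ with $(p_0,p_1)$ and let $Q=[-1,1]\times[0,1]$. For $p\in Q$, the point $(p,\frac12(p^2-1))$ lies in $F$, and all rows bind there. Row $i$ sees the projection $p(\theta_i)$ of $p$. We first show that these projections are almost orthogonal at fine scales.

For $h\in L^2(Q)$, extended by zero, define
$$\mathcal R_ih(z)=\int_0^1h(z-\theta_iu,u)\,du.$$
For $z\in[0,1]$, the segment of integration lies in $Q$, so this is the average of $h$ over $\{p\in Q\mid p(\theta_i)=z\}$. Cut $Q$ into $4^l$ translates of $2^{-l}Q$, called the *cells of depth $l$*, and let $E_l$ denote averaging over these cells. Put $D=\lceil2\log m\rceil$.

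**Lemma 4.3.** *For all $h\in L^2(Q)$, we have $\sum_{i=1}^m\|\mathcal R_ih\|_2^2\le C\big(\|h\|_2^2+m^2\|E_Dh\|_2^2\big)$.*

*Proof.* Write $\mathbf e(a)=\exp(-2\pi\sqrt{-1}\,a)$, and let $\tilde h$ be the Fourier transform of $h$ in its first argument. Then
$$\widehat{\mathcal R_ih}(\xi)=\int_0^1\tilde h(\xi,u)\,\mathbf e(\xi\theta_iu)\,du=\int_Qh(p)\,\mathbf e\big(\xi p(\theta_i)\big)\,dp.$$

For $|\xi|\ge m$, choose a multiple $a\in[1,2]$ of $m/|\xi|$. The $m$ functions $u\mapsto\mathbf e(\xi\theta_iu)$ are orthogonal on $[0,a]$. By Bessel's inequality, $\sum_i|\widehat{\mathcal R_ih}(\xi)|^2\le2\int_0^1|\tilde h(\xi,u)|^2\,du$.

For $|\xi|<m$, the function $\mathbf e(\xi p(\theta_i))$ varies by at most $6\pi m2^{-D}\le6\pi/m$ on each cell of depth $D$. Replacing it by its cell averages gives $|\widehat{\mathcal R_ih}(\xi)|\le C(\|E_Dh\|_2+\|h\|_2/m)$.

We integrate over $\xi$ in both ranges and apply Plancherel's theorem. □

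**Theorem 4.4.** *For every $m\ge2$, the five-variable instance (3) with $d=R=1$ and $b=(1,\dots,1)$ satisfies $cm\le\underline\lambda\le\overline\lambda\le2m$.*

*Proof.* The upper bound follows from Corollary 3.4. For the lower bound, we regard the functions $\alpha_t$ of Lemma 4.1 as functions of $p\in Q$.

*Step 1: Rounding.* Set $\alpha_t$ to zero where it is less than $\eta$, and set $\beta_t$ to zero where it is at most $\eta$. This lowers the sum in (4) by at most $s\Lambda\eta$. Every remaining nonzero product exceeds $\eta^2$, so (4) implies
$$\alpha_t(p)\,\beta_t\big(i,p(\theta_i)\big)=0.\tag{6}$$
Next, round the nonzero values of $\alpha_t$ down to powers of two, which loses at most a factor $2$. Let $\mathcal A_t$ be the list consisting of the level sets $A_{tj}=\{\alpha_t=2^{-j}\}$ and their union $A_t$.

*Step 2: Passing to a cell.* The sets in $\mathcal A_t$ have total area at most $4$. By orthogonality of martingale differences,
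$$\sum_{a=0}^{4m^3-1}\sum_t\sum_{A\in\mathcal A_t}\big\|(E_{(a+1)D}-E_{aD})1_A\big\|_2^2\le4s.$$
Some $a$ contributes at most $s/m^3$. Put $l=aD$, and choose a cell $p^*+2^{-l}Q$ whose share of this contribution is at most the average over the cells of depth $l$.

We substitute $p^*+2^{-l}p$ for $p\in Q$ and $p^*(\theta_i)+2^{-l}v$ for $v\in[0,1]$, and we multiply $\beta_t$ by $4^l$. The substituted values of $v$ lie in $[-1,2]$. We keep the old names for the new functions and sets. With $\rho(A)=|A|/|Q|$, we now have
$$\sum_t\gamma_t\le s,\qquad\text{where}\quad\gamma_t=m^3\sum_{A\in\mathcal A_t}\|E_D1_A-\rho(A)\|_2^2.\tag{7}$$

Equation (6) is preserved. The errors $\eta^2$ and $s\Lambda\eta$ are multiplied by $4^l$, which is bounded in terms of $m$. Hence, for small $\epsilon$ and $z=p(\theta_i)$,
$$\alpha_t(p)\beta_t(i,v)\le(z-v)^2+\eta^{1/2},\tag{8}$$
and $\sum_t\alpha_t(p)\beta_t(i,v)\ge\frac14(z-v)^2$ whenever $(z,v)\in\Delta$. Averaging the last inequality over $p$ and integrating yields
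$$\sum_t\Sigma_t\ge\frac m4\,\nu(\Delta),\qquad\text{where}\quad\Sigma_t=\sum_{i=1}^m\iint_\Delta\frac{\mathcal R_i\alpha_t(z)\,\beta_t(i,v)}{(z-v)^2}\,d\nu.\tag{9}$$

It remains to show $\Sigma_t\le C(1+\gamma_t)$. Together with (7) and (9), this gives $s\ge cm\,\nu(\Delta)$, and the theorem follows from (5). We fix $t$ and drop it from the notation.

*Step 3: Supports.* Let $Y_i=\{v\in[0,1]\mid\beta(i,v)>0\}$, and let $\kappa=\sum_i|Y_i|\le m$. Put $\rho=\rho(A)=\sum_j\rho(A_j)$. Applying Lemma 4.3 to the functions $1_{A'}-\rho(A')$ on $Q$ gives
$$V:=\sum_{A'\in\mathcal A}\sum_i\|\mathcal R_i1_{A'}-\rho(A')\|^2_{L^2[0,1]}\le C\Big(\rho+\frac\gamma m\Big).$$
By (6), $\mathcal R_i1_A$ vanishes on $Y_i$, so $\rho^2\kappa\le V$. For $Z=\sqrt{V\kappa}$, we obtain $\rho\kappa\le Z$ and $Z^2\le C(\rho\kappa+\gamma)\le C(Z+\gamma)$. Therefore
$$\rho\kappa\le\sqrt{V\kappa}\le C(1+\gamma).\tag{10}$$

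*Step 4: Levels.* For $z\in[0,1]$, let $f_i(z)=\max\{\alpha(p)\mid p\in Q,\ p(\theta_i)=z\}$. Define
$$\phi_{ij}(z)=\int_{v:\,(z,v)\in\Delta}\frac{2^{-j}\beta(i,v)}{|z-v|^3}\,dv\quad\text{if }2^{-j}\le f_i(z),$$
and $\phi_{ij}(z)=0$ otherwise. In the latter case $\mathcal R_i1_{A_j}(z)=0$ as well, so
$$\Sigma=\sum_{i,j}\int_0^1\phi_{ij}\,\mathcal R_i1_{A_j}\,dz.$$

By (8), only pairs with $(z-v)^2\ge2^{-j-1}\beta(i,v)$ contribute to $\phi_{ij}$. Integrating over $z$ first gives $\|\phi_{ij}\|_1\le2|Y_i|$. Moreover, summing a geometric series gives
$$\sum_j\phi_{ij}(z)\le2\int_{v:\,(z,v)\in\Delta}\frac{f_i(z)\beta(i,v)}{|z-v|^3}\,dv.$$
By Lemma 4.2 with $\tau=2$, $h_2=1_{Y_i}$ and arbitrary $h_1$, the right-hand side has $L^2$ norm at most $C|Y_i|^{1/2}$. Hence $\sum_{i,j}\|\phi_{ij}\|_2^2\le C\kappa$.

Finally, we split $\mathcal R_i1_{A_j}$ into $\rho(A_j)$ and the deviation from it. The Cauchy–Schwarz inequality and (10) give
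$$\Sigma\le\sum_{i,j}\rho(A_j)\|\phi_{ij}\|_1+\sqrt V\Big(\sum_{i,j}\|\phi_{ij}\|_2^2\Big)^{1/2}\le2\rho\kappa+C\sqrt{V\kappa}\le C(1+\gamma).\qquad\square$$

By Corollary 3.4, almost every perturbation of $b$ lowers the price of this instance to at most $50$.

### 4.4 Generic Right-Hand Sides Can Force a Nearly Quadratic Price

**Theorem 4.5.** *For all $n\ge8$ and $m\ge2$, there are a box $X\subset\mathbb R^n$ and $m$ uncertain rows with $k=2$ such that, for every $b\in[1,2]^m$,*
$$\underline\lambda\ge c\,\frac{\min\{m,n^2\}}{\log n}.$$

*Proof.* Let $r=\min\{\lfloor(n-2)/6\rfloor,\lfloor m/2\rfloor\}$. We use (3) with $d=2r$, padded with unused variables. The idea is that a binding row can switch off terms on which other rows rely. We use $r$ random rows and fewer than $r$ deliberately chosen rows for this purpose, and each group contributes one factor $r$ to the bound.

*Step 1: Prescribing binding rows.* Let $S\subseteq[m]$ with $1\le|S|\le2r$, and let $z_j\in[0,1]$ for $j\in S$. Let $p$ and $q_0$ be the polynomials of degree less than $|S|$ with $p(\theta_j)=z_j$ and $q_0(\theta_j)=(z_j^2-b_j^2)/(2b_j)$ for $j\in S$. Put
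$$q(\theta)=q_0(\theta)+\Theta\prod_{j\in S}(\theta-\theta_j)^2.$$
If first $\Theta$ and then $R$ are large enough in terms of $m$ and $r$, the point $(p,q)$ lies in $F$ and realizes all pairs $(j,z_j)$. We fix such an $R$.

Take the functions of Lemma 4.1. For $z\in[0,1]$, let $f_t(i,z)$ be the supremum of $\alpha_t(x)$ over all $x$ that realize $(i,z)$. Then
$$f_t(i,z)\beta_t(i,v)\le(z-v)^2+\eta^2.\tag{11}$$

Choose a uniformly random $r$-element set $S_0\subset[m]$ and independent uniform values $z_j\in[0,1]$ for $j\in S_0$. Define
$$\mu_t=\min_{j\in S_0}f_t(j,z_j),\qquad J_t=\{j\notin S_0\mid f_t(j,z)\le\eta\text{ for some }z\in[0,1]\}.$$
Thus $J_t$ consists of the remaining rows that can switch off term $t$. If $i\notin S_0\cup J_t$, then (11) with $z=v$ gives $\beta_t(i,v)\le\eta$ on $[0,1]$. For $i\notin S_0$ and $(z,v)\in\Delta$, put
$$w_{ti}=\frac{\min\{f_t(i,z),\mu_t\}\,\beta_t(i,v)}{(z-v)^2}\le2,\qquad \tilde w_{ti}=\min\Big\{w_{ti},\frac1r\Big\}.$$

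*Step 2: Switching off the heavy terms.* We claim that, for all such $i,z,v$,
$$\sum_{t:\,i\in J_t}\Big(1+\frac r{|J_t|}\Big)\tilde w_{ti}\ge\frac12.\tag{12}$$
Suppose not, and let $H=\{t\mid i\in J_t,\ w_{ti}\ge1/r\}$. Then $|H|<r$ and $\sum_{t\in H}1/|J_t|<1$. If we order $H$ by increasing $|J_t|$, its $h$-th member has $|J_t|>h$. We can therefore greedily choose distinct rows $j_t\in J_t\setminus\{i\}$ for $t\in H$, together with values $z_{j_t}$ such that $f_t(j_t,z_{j_t})\le\eta$.

By Step 1, some $x$ realizes these pairs, the $r$ random pairs, and $(i,z)$. Consider the sum in (4) at this $x$. Each term with $t\in H$ or $i\notin J_t$ is at most $\Lambda\eta$. Every other term is at most $\tilde w_{ti}(z-v)^2$. The sum is thus less than $s\Lambda\eta+\frac12(z-v)^2$, which is at most $(z-v)^2$ for small $\epsilon$. This contradicts (4).

*Step 3: The contribution of one term.* Let $I_{ti}=\{z\in[0,1]\mid f_t(i,z)<\mu_t\}$. We claim that
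$$\iint_\Delta\tilde w_{ti}\,d\nu\le C\,\frac{\log(4r)}r\,|I_{ti}|+\eta^{3/2}\nu(\Delta).\tag{13}$$
There are three kinds of pairs.

- If $v\notin I_{ti}$, then $\mu_t\beta_t(i,v)\le\eta^2$ by (11), and so $w_{ti}\le\eta^{3/2}$.
- For the pairs with $z,v\in I_{ti}$, apply Lemma 4.2 with $\tau=1/r$ and $h_1=h_2=1_{I_{ti}}$.
- If $v\in I_{ti}$ and $z\notin I_{ti}$, then $w_{ti}=\mu_t\beta_t(i,v)/(z-v)^2\le2$. For fixed $v$, a change of variables bounds the integral over $z$ by $\int_0^2\min\{w,1/r\}\,dw/w=(1+\ln(2r))/r$.

This proves (13).

*Step 4: Averaging.* Add to the $r$ random pairs one more pair $(i,z)$, with $i\notin S_0$ and $z\in[0,1]$ uniform. The $r+1$ pairs are exchangeable. Hence the last one has the strictly smallest value of $f_t$ with probability at most $1/(r+1)$. Equivalently,
$$\mathbb E\sum_{i\notin S_0}|I_{ti}|\le\frac{m-r}{r+1}.$$
We also have $\sum_{i\in J_t}r|I_{ti}|/|J_t|\le r$. Now integrate (12), sum over $i\notin S_0$, insert (13) and take expectations. This gives
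$$\frac{m-r}2\,\nu(\Delta)\le Cs\,\frac{\log(4r)}r\Big(\frac{m-r}{r+1}+r\Big)+(1+r)ms\,\eta^{3/2}\nu(\Delta).$$
The last summand is $o(\nu(\Delta))$, and $m-r\ge m/2$. Therefore
$$\nu(\Delta)\le Cs\log(4r)\Big(\frac1{r^2}+\frac1m\Big).$$
The theorem follows from (5) and the choice of $r$. □

**Remark 4.6.** For almost every $b$, at most $n$ rows of these instances bind at once. So the bound $\min\{m,K^2\}$ of Corollary 3.4 is also sharp in terms of $K$, for $k=2$ and up to a factor $\mathcal O(\log K)$. A gap of the same form separates the classical bounds for superimposed codes (D'yachkov and Rykov [1982]).

## 5 Conclusions and Future Work

How far the rows of a robust counterpart can share their accuracy depends on how many of them can bind together. For two-dimensional ellipsoids, the worst-case price per bit with at most $K$ simultaneously binding rows is $\min\{m,K^2\}$, up to a logarithmic factor. Without a restriction on $K$, five variables suffice to make the row-by-row construction optimal up to a constant.

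We have not removed the logarithm in Theorem 4.5, and our lower bounds do not determine the dependence on $k$. The price per bit also describes only the regime of high accuracy. We claim no saving at the value $\epsilon=0.05$ used in the experiments of Bärmann et al. [2016], since the private part of our formulation already provides that accuracy. Whether schedule (b) pays off computationally when high accuracy is required remains to be tested.
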